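# Coarse correlated equilibria and no-regret learning in random matrix games with co-operation pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much co-operation pressure is needed before a Nash equilibrium of a large Gaussian bi-matrix game is its only coarse correlated equilibrium, so that all no-regret learning converges to it in time average. For equal pressures $u>0$ and payoff correlation $\Gamma$ we prove two sharp thresholds. If the game is played by two individuals with quadratic costs and $-1<\Gamma\le1$, the threshold is given by $u^2=2(1+\Gamma)\phi$, where $\phi$ is the fraction of surviving strategies in the fixed point theory of the replicator equations. If it is played by two populations and $-1<\Gamma\le0$, the threshold is given by $4u^2=2(1+\Gamma)\phi$, and it also marks the appearance of an evolutionarily stable state. Both thresholds lie strictly inside the predicted stable phase, and strictly below the standard sufficient conditions. Below them there are coarse correlated equilibria in which both sides have extensive negative regret.

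## 1. Introduction

A player has no regret if, in the long run, no fixed strategy would have earned more than the strategies actually used. Many learning rules guarantee this, among them the replicator equations (RE) [1]. The long-run distributions of such play are the coarse correlated equilibria (CCE) [2]. Every Nash equilibrium (NE) is a CCE, but a game with a single NE may have many. If there is only one CCE, the outcome does not depend on which no-regret rules are used.

Galla [3], building on [4, 5], studied the RE of random bi-matrix games with payoff correlation $\Gamma$ and co-operation pressure $u$ (see also [6]). His statistical mechanics analysis predicts a unique and dynamically stable NE above $u_c=(1+\Gamma)/(2\sqrt2)$, and exponentially many NE below. This concerns one learning rule. Here we ask at which pressure the NE becomes the outcome of all no-regret rules.

General theory gives sufficient conditions. Put $\omega=\sqrt{2(1+\Gamma)}$. Strict monotonicity [7] suffices for a game between two populations, and holds in large games for $2u>\omega$. Strict concavity of the total payoff [8] suffices for a game between two individuals, and holds for $u>\omega$. The rigorous derivations of the fixed point theory for Lotka–Volterra systems in [9] assume definiteness conditions of the same kind, and the limit theorems of [10] concern zero-sum games. Variational stability [11] is a weaker sufficient condition, but it involves the equilibrium itself, which depends on the disorder. I know of no earlier determination of the threshold for uniqueness of the CCE in these games.

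In this paper we show that the exact thresholds are obtained by replacing $\omega$ with $\omega\sqrt\phi$, where $\phi$ is the fraction of surviving strategies. We prove this for equal positive pressures, with $-1<\Gamma\le1$ for two individuals and $-1<\Gamma\le0$ for two populations. The main point is that large deviations from equilibrium, which revive extinct strategies, produce no new CCE before small ones do.

Several ideas are borrowed. Two-point lotteries that improve on a NE appear for quadratic games in [12]. Our counting formula is a rigorous relative of the calculations in [3, 5, 13]. Conditioning on a critical point and then applying a Gaussian comparison is used in [14]. Raising a sub-exponential probability to a high one by concentration goes back to [15].

## 2. Model definitions

Let $A=(a_{ij})$ and $B=(b_{ji})$ be $N\times N$ matrices. The pairs $(a_{ij},b_{ji})$ are independent centred Gaussian vectors with variances $1/N$ and covariance $\Gamma/N$, where $-1<\Gamma\le1$. The matrices $W=A+B^T$ and $Z=A-B^T$ are independent, and the entries of $W$ have variance $\omega^2/N$.

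States are pairs $z=(x,y)\in\Sigma^2$, with $\Sigma=\{x\ge0:\sum_ix_i=N\}$. For fixed $u>0$ the fitnesses are
$$\nu^x(z)=Ay-2ux,\qquad \nu^y(z)=Bx-2uy .$$
The RE read $\dot x_i=x_i(\nu^x_i-\kappa_x)$, with $\kappa_x=x\cdot\nu^x/N$. Here and below, each definition for $x$ has a counterpart for $y$, and we write $\nu=(\nu^x,\nu^y)$ and so on. A state is a NE if the slacks $s^x=\kappa_x\mathbf 1-\nu^x$ and $s^y$ are non-negative. Note that $s\cdot z=0$.

The model has two readings with the same NE. In a game of *type 1*, $x$ describes a population whose members earn $\nu_i^x$. In a game of *type 2*, $x$ is the action of one individual, who earns $x\cdot Ay-u|x|^2$. For type $j$ put $w=2u/j$. In both cases the gain from using $x'$ instead of $x$ is
$$R^x(z,x')=(x'-x)\cdot\nu^x(z)-(2u-w)|x'-x|^2 .$$
The *regrets* of a probability measure $\mu$ on $\Sigma^2$ are $\max_{x'\in\Sigma}\int R^x(z,x')\,d\mu$ and its counterpart. The measure is a CCE if both are at most zero. For type 1 this is the population notion of [16].

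Let $z$ be a NE. Call $\delta=(\delta^x,\delta^y)$ *feasible* if $z+\delta\in\Sigma^2$; then $s\cdot\delta\ge0$. Direct expansion gives
$$R^x(z+\delta,x)=s^x\cdot\delta^x+w|\delta^x|^2-\delta^x\cdot A\delta^y. \tag{1}$$
Adding the two sides, we obtain
$$Q_w(\delta):=R^x(z+\delta,x)+R^y(z+\delta,y)=s\cdot\delta+w|\delta|^2-\delta^x\cdot W\delta^y. \tag{2}$$
If both $\delta$ and $-\delta$ are feasible, we also have
$$\tfrac12\sum_\pm R^x(z\pm\delta,x')=R^x(z,x')+w|\delta^x|^2-\delta^x\cdot A\delta^y,\qquad R^x(z,x')\le0. \tag{3}$$

**Fixed point parameters.** For a standard normal $\xi$ let $g_0(\Delta)=P(\xi+\Delta>0)$, and $g_n(\Delta)=E(\xi+\Delta)_+^n$ for $n=1,2$. Then $g_2=\Delta g_1+g_0$. Given that it is positive, $\xi+\Delta$ has density proportional to $e^{\Delta t-t^2/2}$, so $g_1/g_0$ and $g_2/g_0$ increase strictly. Differentiation and Cauchy–Schwarz show that $g_2/g_1^2$ decreases strictly. Put
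$$\phi=g_0,\qquad v=\sqrt{g_2},\qquad q=g_2/g_1^2,\qquad r=g_2/g_0 .$$
For equal pressures the fixed point equations of [3] reduce to
$$2u=v+\Gamma\phi/v=\sqrt\phi\,\big(\sqrt r+\Gamma/\sqrt r\big). \tag{4}$$
We use (4) only as the definition of $\Delta$. For $\Gamma\le0$ it has exactly one solution for each $u>0$. For $\Gamma>0$ and $u\ge u_c$ we take its unique solution with $\Delta\ge0$. In both cases $\Delta$ increases with $u$, and $u_c$ corresponds to $\Delta=0$, $r=1$.

Let $u_1$ and $u_2$ be the pressures at which $r$ equals
$$r_1=1+\sqrt{1-\Gamma^2},\qquad r_2=4+3\Gamma+\sqrt{8(1+\Gamma)(2+\Gamma)} . \tag{5}$$
These values solve $\sqrt r+\Gamma/\sqrt r=j\omega$. Hence for type $j$, wherever $\Delta$ is defined,
$$u-u_j\ \text{ has the sign of }\ w-\omega\sqrt\phi . \tag{6}$$

**Conventions.** We write whp for "with probability tending to one as $N\to\infty$". Constants never depend on $N$. For index sets $S,T$ of sizes $k,l$ we put
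$$\phi_x=k/N,\qquad \phi_y=l/N,\qquad \Lambda=\tfrac\omega2\big(\sqrt{\phi_x}+\sqrt{\phi_y}\big).$$
The space of vectors supported on $S$ with zero sum is $L_S$, and $P_S$ is the orthogonal projection onto it. We freely use Gaussian concentration and isoperimetry, concentration on the rotation group, the Marchenko–Pastur law and the convergence of the largest singular value [17].

## 3. Payoff matrices: uniform estimates

The supports of a NE depend on the disorder, so we need estimates valid for all supports at once.

**Lemma 1.** *For each $\gamma>0$ there is $C_\gamma$ such that whp $\|A\|,\|B\|\le3$ and*
$$|x\cdot Ay|,\ |y\cdot Bx|\le\gamma(|x|^2+|y|^2)+C_\gamma N$$
*for all vectors with $\|x\|_1,\|y\|_1\le2N$. Moreover there is $C$ such that whp every NE has $|z|^2\le CN$, $|\kappa_x|,|\kappa_y|\le C$, and supports of size at least $N/C$.*

*Proof.* Split each vector into the components of modulus above $K$ and the rest. The first part has at most $2N/K$ components, and the second has squared norm at most $2KN$. For large $K$, a union bound shows that whp all submatrices with both sides at most $2N/K$ have norm at most $\gamma$. This gives the first claim.

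At a NE we have $(x-\mathbf 1)\cdot\nu^x\ge0$, that is $2u(|x|^2-N)\le(x-\mathbf 1)\cdot Ay$. Add the inequality for $y$ and take $\gamma=u/2$ to bound $|z|^2$. The bound on $\kappa_x$ follows, and the support of $x$ has size at least $N^2/|x|^2$. ∎

**Lemma 2.** *For each $\epsilon>0$ there is $K$ such that whp the following holds. For all $S,T$ of size at least $\epsilon N$ there are unit vectors $e\in L_S$ and $f\in L_T$, with components bounded by $K/\sqrt N$ in modulus, such that*
$$e\cdot Af\ge\Lambda-\epsilon,\qquad f\cdot Be\ge\Lambda-\epsilon .$$

*Proof.* Fix $S,T$ and a small $\epsilon'$. Let $(\sigma_i,e_i,f_i)$, $i\le n=\lfloor\eta N\rfloor$, be the leading singular triples of $P_SWP_T$. Let $d_i$ be the distance from $e_i$ to $\{e\in L_S:\|e\|_\infty\le K/(2\sqrt N)\}$, and define $d_i'$ likewise for $f_i$. For small $\eta$ and large $K$, each of the following fails with probability at most $e^{-cN^2}$, uniformly in $S,T$.

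- The average of the $\sigma_i$ is at least $2\Lambda-\epsilon'$. Its mean is close to the spectral edge $2\Lambda$, and it is $n^{-1/2}$-Lipschitz in the Frobenius norm of $W$.
- The root mean square of the $e_i\cdot Zf_i$ is at most $\epsilon'$. Given $W$, these are independent centred Gaussians of variance at most $4/N$.
- The root mean squares of the $d_i$ and of the $d_i'$ are at most $\epsilon'$. Each has small mean and is an $n^{-1/2}$-Lipschitz function of a uniformly random frame in dimension at least $\epsilon N-1$.

There are at most $4^N$ pairs $S,T$, so whp these statements hold for all of them. For each pair, some $i$ then satisfies
$$\tfrac12\big(\sigma_i-|e_i\cdot Zf_i|\big)-6(d_i+d_i')\ge\Lambda-13\epsilon'.$$
As $\sigma_i\le6$, this forces $d_i,d_i'\le1/2$ for small $\epsilon'$. Replace $e_i$ and $f_i$ by their nearest points in the above sets, and normalise. This moves them by at most $2d_i$ and $2d_i'$. The claim follows from $A=(W+Z)/2$, $B^T=(W-Z)/2$ and $\|A\|,\|B\|\le3$. ∎

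We next consider determinants. Let $A_0$ be a fixed $k\times l$ block of $A$, let $B_0$ be the matching block of $B$, and put
$$M_0(\theta)=\begin{pmatrix}\theta I&-A_0\\-B_0&\theta I\end{pmatrix}.$$
Expansion in minors gives
$$D_{k,l}(\theta):=E\det M_0(\theta)=\sum_i\binom ki\binom li\,i!\,(-\Gamma/N)^i\,\theta^{k+l-2i},$$
and therefore
$$\sum_{k,l\ge0}D_{k,l}(\theta)\frac{(NX)^k(NY)^l}{k!\,l!}=e^{N(\theta X+\theta Y-\Gamma XY)}. \tag{7}$$

For $c>0$ define $\det_cM=\prod_i\max(\sigma_i(M),c)$, the product being over singular values. By interlacing, compressing a matrix of bounded norm to a subspace of codimension two changes $\det_c$ by a bounded factor.

**Lemma 3.** *Fix $\epsilon>0$. The following hold uniformly for $\epsilon N\le k,l\le N$.*

*(a) If $\theta\ge\Lambda+2c$, then $\det_cM_0(\theta)=e^{O(\sqrt N)}D_{k,l}(\theta)$ whp.*

*(b) If $\Lambda\le2u+c$, then $E\det_cM_0(2u)\le e^{No_c(1)}D_{k,l}(2u+3c)$ for large $N$, where $o_c(1)\to0$ as $c\to0$.*

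*(c) If $u>u_1$ and $k/N\to\phi$, then $N^{-1}\ln D_{k,k}(2u)\to2\phi\ln v+\Gamma\phi^2/v^2$.*

*Proof.* For every $\theta$, $\ln\det_cM_0$ is a $(2/c)$-Lipschitz function of the underlying standard Gaussians. It thus has sub-Gaussian fluctuations of order one. In particular $E(\det_cM_0)^2\le Cm^2$, where $m$ is the median of $\det_cM_0$.

(a) Whp the symmetric part of $M_0$ is at least $cI$, and then $\det M_0=\det_cM_0$. Since $|\det M_0|\le\det_cM_0$ always, Cauchy–Schwarz gives $m/3\le D_{k,l}\le Cm$ for large $N$.

(b) Put $\theta=2u+3c$, and let $n$ count the singular values of $M_0(\theta)$ not exceeding $\sqrt c$. Comparing singular values one by one gives
$$\det\nolimits_cM_0(2u)\le4^n(1+3\sqrt c)^{2N}\det\nolimits_cM_0(\theta).$$
By the min-max principle, the symmetric part of $M_0(\theta)$ has at least $n$ eigenvalues not exceeding $\sqrt c$. For small $c$ these come from singular values of $A_0+B_0^T$ above $2\Lambda-2\sqrt c$. Hence $n\le No_c(1)$ whp. Together with (a) this bounds the median of $\det_cM_0(2u)$, and so its mean.

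(c) The numbers $d_n=D_{\lceil n/2\rceil,\lfloor n/2\rfloor}(2u)$ satisfy $d_0=1$, $d_1=2u$ and
$$d_{n+1}=2u\,d_n-\Gamma\frac{\lceil n/2\rceil}{N}\,d_{n-1}.$$
Let $v(t)$ be the larger root of $v+\Gamma t/v=2u$. By (6), $4u^2>\omega^2\phi\ge4\Gamma\phi$. So $|\Gamma|t/v(t)^2$ is bounded by a constant below one for $0\le t\le\phi+o(1)$, and the recursion for $d_{n+1}/d_n$ contracts near $v(t)$. Induction gives $d_{n+1}/d_n=v(n/2N)+O(1/N)$. Since $r>1$ we have $v(\phi)=v$, and the limit is
$$2\int_0^\phi\ln v(t)\,dt=2\phi\ln v+\Gamma\phi^2/v^2 .\qquad ∎$$

## 4. Annealed calculation of the supports of Nash equilibria

In this section $|\Gamma|<1$. The *data* of a NE are its supports $S,T$ together with $z,\kappa_x,\kappa_y,s$. Put
$$q_x=\frac{|x|^2}N,\qquad \hat x=\frac x{\sqrt{q_x}},\qquad \alpha_x=2u\sqrt{\frac{q_x}{q_y}},\qquad \Delta_x=-\frac{\kappa_x}{\sqrt{q_y}},\qquad U_x=\alpha_x-\frac{\Delta_x}{\sqrt{q_x}} .$$
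The equilibrium equations are
$$A\hat y=\alpha_x\hat x-\Delta_x\mathbf 1-s^x/\sqrt{q_y},\qquad B\hat x=\alpha_y\hat y-\Delta_y\mathbf 1-s^y/\sqrt{q_x}. \tag{8}$$
Conditioning on the data will mean Gaussian conditioning on (8). Let $M$ be the compression of $\begin{pmatrix}2uI&-A\\-B&2uI\end{pmatrix}$ to $L_S\oplus L_T$. Its further compression to the vectors orthogonal to $(x,0)$ and $(0,y)$ is unaffected by the conditioning. It is a copy of $M_0(2u)$ with sides $k-2$ and $l-2$.

By the Kac–Rice formula, the mean number of NE with a measurable property $\mathcal E$ is
$$\mathcal N(\mathcal E)=\sum_{S,T}\sqrt{kl}\int dz\,d\kappa_x\,d\kappa_y\,ds\;p\;E\big(|\det M|\,1_{\mathcal E}\mid\text{data}\big).$$
Here $dz$ is surface measure on the face with supports $S,T$, the slacks off the supports range over positive values, and $p$ is the density of $(Ay,Bx)$ at the value prescribed by (8). In our case the formula is just a linear change of variables, because the equations $P_S\nu^x=P_T\nu^y=0$ are affine in $z$, with almost surely invertible linear part $-M$.

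The vectors $A\hat y$ and $B\hat x$ are standard Gaussian, and are correlated only through their components along $\hat x$ and $\hat y$. Also $\hat x\cdot A\hat y=NU_x$ under (8). With $U=(U_x,U_y)$ and $\mathsf K=\begin{pmatrix}1&\Gamma\\\Gamma&1\end{pmatrix}$ we thus have
$$p=\frac{(q_xq_y)^{-N/2}}{(2\pi)^N\sqrt{1-\Gamma^2}}\exp\Big[-\tfrac12\big(|A\hat y|^2+|B\hat x|^2-N|U|^2\big)-\tfrac N2\,U\cdot\mathsf K^{-1}U\Big].$$

We now add two dummy variables $a_x,a_y>0$, integrated against any probability density $\varpi$, which may depend on the data. Define
$$\xi^x=a_x\hat x-\Delta_x\mathbf 1-s^x/\sqrt{q_y},\qquad V_x=\hat x\cdot\xi^x/N=a_x-\Delta_x/\sqrt{q_x}.$$
Then $(\xi^x+\Delta_x)_+=a_x\hat x$ and $(\xi^x+\Delta_x)_-=s^x/\sqrt{q_y}$. So $(\Delta_x,\Delta_y,\xi^x,\xi^y)$ determines the data and the dummy variables. Moreover
$$|A\hat y|^2-NU_x^2=|\xi^x|^2-NV_x^2,\qquad d\xi^x=\frac N{\sqrt k}\,a_x^{k-1}q_x^{-k/2}\,da_x\,dx\;d\big(s^x/\sqrt{q_y}\big).$$
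Substitution gives
$$\mathcal N(\mathcal E)=\int d\Delta_x\,d\Delta_y\;E_\xi\Big[\varpi\,\frac{\phi_x\phi_ya_xa_y\sqrt{q_xq_y}}{\sqrt{1-\Gamma^2}}\;e^{N\Psi}\,E\big(|\det M|\,1_{\mathcal E}\mid\text{data}\big)\Big], \tag{9}$$
where $\xi^x,\xi^y$ are independent standard Gaussian vectors and
$$\Psi=-\phi_x\ln\frac{2ua_x}{\alpha_x}-\phi_y\ln\frac{2ua_y}{\alpha_y}+\tfrac12|V|^2-\tfrac12\,U\cdot\mathsf K^{-1}U .$$

**Proposition 4.** *Let $-1<\Gamma\le0$, $u>0$ and $\epsilon>0$. There are $\tau,c>0$ such that whp every NE has both of the following properties.*

*(i) At most $\epsilon N$ of its components lie in $(0,\tau]$.*

*(ii) Its supports satisfy $|\phi_x-\phi|+|\phi_y-\phi|<\epsilon$ or $\Lambda>2u+c$.*

*Proof.* By Lemma 1 we may include in $\mathcal E$ that $\|A\|,\|B\|\le3$, and that $q_x,|\Delta_x|,1/\phi_x$ and their counterparts are bounded. Let $a_x$ be uniform on an interval of length $1/N$ starting at the positive root of $a(a-\Delta_x/\sqrt{q_x})=\phi_x$, and similarly for $a_y$. Then $a_x$ stays in a compact subset of $(0,\infty)$, and $V_x=\phi_x/a_x+O(1/N)$.

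(i) The integrand of (9) is at most $e^{CN}$. A violation of (i) puts $\epsilon N$ components of $(\xi^x,\xi^y)$ into prescribed intervals of length $C\tau$. This has probability at most $4^N(C\tau)^{\epsilon N}$, which suffices for small $\tau$.

(ii) We count the NE that violate both alternatives. Lemma 3(b) bounds the conditional mean in (9) by $e^{No_c(1)}D_{k-2,l-2}(2u+3c)$. For $\Gamma\le0$ and $X,Y>0$ all terms in (7) are non-negative, so each is at most the right-hand side. Choose
$$X=\frac{\phi_x\alpha_x}{2ua_x},\qquad Y=\frac{\phi_y\alpha_y}{2ua_y}.$$
Up to $O(1/N)$ we have $XY=V_xV_y$ and $2uX-\phi_x=(U_x-V_x)V_x$. By Stirling's formula the logarithms in $\Psi$ cancel. Up to $o_c(1)+o(1)$, the exponential rate of the integrand is therefore at most
$$U\cdot V-\tfrac12V\cdot\mathsf KV-\tfrac12U\cdot\mathsf K^{-1}U\le-\tfrac14|U-\mathsf KV|^2. \tag{10}$$

The quantities $\phi_x$, $a_x/\sqrt{q_x}$ and $a_x^2$ are averages of independent variables, with means $g_0(\Delta_x)$, $g_1(\Delta_x)$ and $g_2(\Delta_x)$. Suppose that they and their counterparts equal their means, that $V_x=\phi_x/a_x$ and $V_y=\phi_y/a_y$, and that $U=\mathsf KV$. Then
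$$\alpha_x=a_x+\Gamma\phi_y/a_y,\qquad \alpha_y=a_y+\Gamma\phi_x/a_x,$$
and so $a_x\alpha_y-a_y\alpha_x=\Gamma(\phi_x-\phi_y)$. If $\Delta_x>\Delta_y$, then $a_x>a_y$ and $q_x<q_y$, so the left side is positive while the right side is not. By symmetry $\Delta_x=\Delta_y$. The equations now reduce to (4), and $\phi_x=\phi_y=\phi$.

By compactness there is thus $c'>0$, independent of $c$, such that for large $N$ every point counted has $|U-\mathsf KV|\ge c'$, or has one of the six averages at distance at least $c'$ from its mean. The first case is exponentially suppressed by (10), and the second by Chernoff's bound. Neither rate depends on $c$, so $\mathcal N(\mathcal E)\to0$ for small $c$. ∎

## 5. Stability: Gaussian comparison analysis

We now construct a NE at which $Q_w$ is positive on all of $\Sigma^2$. The following inequality controls the competition between strategies that die out and strategies that are revived. Put
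$$\mathcal B(Y,F)=\tfrac12(Y+F)_+^2-\tfrac12Y_+^2-FY_+=F^2\int_0^1(1-t)\,1_{\{Y+tF>0\}}\,dt .$$
The integral shows that $\mathcal B$ is non-decreasing in $Y$.

**Lemma 5.** *Let $(Y,F)$ be jointly Gaussian, with $\operatorname{Var}Y>0$ and $EF=0$. There is a constant $\beta$, depending continuously on their law, such that*
$$E\,\mathcal B(Y,F+\beta)\le\tfrac12P(Y>0)\operatorname{Var}F .$$

*Proof.* Define $m(t)$ by $E(m(t)+\sqrt t\,\xi)_+=EY_+$. Put $t_0=\operatorname{Var}Y$, $t_1=\operatorname{Var}(Y+F)$ and $\beta=m(t_1)-m(t_0)$. Gaussian integration by parts gives $E\,FY_+=P(Y>0)\operatorname{Cov}(Y,F)$, as well as
$$\frac d{dt}\Big[\tfrac12E\big(m(t)+\sqrt t\,\xi\big)_+^2-m(t)EY_+\Big]=\tfrac12g_0\big(m(t)/\sqrt t\big).$$
Hence
$$E\,\mathcal B(Y,F+\beta)=\tfrac12\int_{t_0}^{t_1}g_0\big(m(t)/\sqrt t\big)\,dt-P(Y>0)\operatorname{Cov}(Y,F).$$
Since $g_1(m(t)/\sqrt t)=EY_+/\sqrt t$, the integrand decreases in $t$. It equals $P(Y>0)$ at $t_0$. So the integral is at most $P(Y>0)(t_1-t_0)$, whichever limit is larger. Finally $t_1-t_0=2\operatorname{Cov}(Y,F)+\operatorname{Var}F$. ∎

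For the rest of this section let $u>u_1$. Then $\phi>1/2$ and $v^2>\phi$, so $v>u$ by (4). For $p=1,2$ put
$$h_p=\min_{0<\lambda\le pv}\Big(\frac\lambda2+\frac{\omega^2\phi}{2\lambda}\Big). \tag{11}$$
We have $h_p\ge\omega\sqrt\phi$, with equality if $\omega\sqrt\phi\le pv$. In particular $h_2=\omega\sqrt\phi<2u$.

Call $(\Delta_x,\Delta_y,\xi^x,\xi^y)$, and the data it determines, *typical* if

- $\Delta_x,\Delta_y\in[\Delta,\Delta+1/N]$ and $k=l=\lfloor\phi N\rfloor$;
- the empirical laws of $\xi^x$ and $\xi^y$ are within $\epsilon_N$ of the standard normal law in the quadratic Wasserstein distance.

If $\epsilon_N\to0$ slowly enough, typical points have Gaussian probability at least $c/N$ for each such $\Delta_x,\Delta_y$. For typical data the empirical law of $(x_i,s^x_i)$ converges to that of
$$\sqrt q\,\big((\xi+\Delta)_+/v,\ (\xi+\Delta)_-\big), \tag{12}$$
and, with errors $O(\epsilon_N)$,
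$$\alpha_x=2u,\qquad a_x=v,\qquad V_x=\phi/v,\qquad U_x=(1+\Gamma)\phi/v. \tag{13}$$

**Lemma 6.** *Let $|\Gamma|<1$ and $\gamma,K>0$. There are $C,\epsilon>0$ such that, conditionally on typical data and uniformly in them, the following hold whp.*

*(G1) $\|A\|,\|B\|\le C$.*

*(G2) $\|P_{S'}WP_{T'}\|\le2\omega\sqrt\phi+\gamma$ whenever $S'\supset S$ and $T'\supset T$ each have at most $\epsilon N$ additional elements.*

*(G3) $\delta^x\cdot W\delta^y\le p\,s\cdot\delta+h_p|\delta|^2+o(N)$ for $p=1,2$ and all feasible $\delta$ with $|\delta|^2\le KN$.*

*Proof.* Under the conditioning, the blocks of $A$ and $B^T$ between $x^\perp$ and $y^\perp$ keep their law. The part of $B^T\hat y$ orthogonal to $x$ is that of $\Gamma A\hat y+\sqrt{1-\Gamma^2}\,\zeta^x$, where $\zeta^x$ is an independent standard Gaussian vector. The same holds with the players exchanged. The vectors in (8) have norm $O(\sqrt N)$, so (G1) follows.

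For $|\delta|^2=O(N)$ write $\delta^x=m_x\hat x+e^x$, with $e^x\perp x$ and $|e^x|^2=Nn_x^2$. Then $e^x\cdot A\hat y=\delta^x\cdot\xi^x-Nm_xV_x$ and $\hat x\cdot W\hat y=N(U_x+U_y)$. On expanding $\delta^x\cdot W\delta^y$, the coefficient of $Nm_xm_y$ is $U_x+U_y-(1+\Gamma)(V_x+V_y)$, which is $o(1)$ by (13). Thus whp, uniformly in $\delta$,
$$\delta^x\cdot W\delta^y=e^x\cdot We^y+m_y\,\delta^x\cdot G^x+m_x\,\delta^y\cdot G^y+o(N),$$
where $G^x=(1+\Gamma)\xi^x+\sqrt{1-\Gamma^2}\,\zeta^x$.

Slepian's inequality states that, of two centred Gaussian processes with equal variances, the one with the larger covariances is less likely to exceed a given function somewhere [17]. Condition on $\zeta^x,\zeta^y$, and apply it to
$$e^x\cdot We^y+\omega\sqrt N\,n_xn_y\,\eta_0\qquad\text{and}\qquad\omega\,(n_y\,\eta^x\cdot e^x+n_x\,\eta^y\cdot e^y),$$
with new standard Gaussians $\eta_0,\eta^x,\eta^y$. At two indices $e,\tilde e$, the first covariance exceeds the second by
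$$\frac{\omega^2}N\big(|e^x||\tilde e^x|-e^x\cdot\tilde e^x\big)\big(|e^y||\tilde e^y|-e^y\cdot\tilde e^y\big)\ge0 .$$
The terms involving $\eta_0$, $\eta^x\cdot\hat x$ and $\eta^y\cdot\hat y$ are $o(N)$. In proving upper bounds we may therefore replace $\delta^x\cdot W\delta^y$ by
$$F^x\cdot\delta^x+F^y\cdot\delta^y+o(N),\qquad F^x=m_yG^x+\omega n_y\eta^x .$$

The empirical law of $(\xi_i^x,F_i^x)$ converges in the quadratic Wasserstein distance, uniformly for bounded $m_y,n_y$. The limit is a centred Gaussian pair $(\xi,F)$ with
$$\operatorname{Var}F=\big[(1+\Gamma)^2+1-\Gamma^2\big]m_y^2+\omega^2n_y^2=\omega^2|\delta^y|^2/N .$$
As $\delta^x$ has zero sum, we are free to add a constant $\beta$ to all components of $F^x$.

For (G2), take $\delta^x\in L_{S'}$ and $\delta^y\in L_{T'}$ of norm $\sqrt N$, and put $\beta=-E(F\mid\xi>-\Delta)$. Conditioning a normal variable on a half-line reduces its variance. Hence
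$$N^{-1}\sum_{i\in S}(F_i^x+\beta)^2\le\phi\,\omega^2+o(1).$$
By uniform square integrability, $\epsilon N$ further terms add an amount that vanishes with $\epsilon$. Cauchy–Schwarz now gives (G2).

For (G3), let $0<\lambda\le pv$. Since $x_is_i^x=0$, for every real $t$ we have
$$\max_{d\ge-x_i}\Big[(t-ps_i^x)\,d-\tfrac\lambda2d^2\Big]=\lambda^{-1}\mathcal B(\lambda x_i-ps_i^x,\,t).$$
Under the law (12), $\lambda x_i-ps^x_i$ is at most $Y=p\sqrt q\,(\xi+\Delta)$. This is a Gaussian variable with $P(Y>0)=\phi$. Put $t=F_i^x+\beta$, with $\beta$ from Lemma 5, and sum over $i$. The monotonicity of $\mathcal B$ and Lemma 5 give
$$F^x\cdot\delta^x-p\,s^x\cdot\delta^x\le\frac\lambda2|\delta^x|^2+\frac{\omega^2\phi}{2\lambda}|\delta^y|^2+o(N).$$
Add the inequality for $y$ and optimise over $\lambda$. ∎

Fix $\gamma>0$ with $\omega\sqrt\phi+2\gamma<2u$, and fix $K>4q$. Call a NE *good* if it has typical data and satisfies (G1)–(G3). The next lemma removes the error $o(N)$ near the equilibrium, and tolerates small changes of the game.

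**Lemma 7.** *There is $\rho>0$ with the following property. Let $z$ be a good NE of $(A,B)$. Let $z'$ be a NE of a game $(A',B')$ at distance $o(1)$ in operator norm, with $|z'-z|=o(\sqrt N)$. Then $|s'-s|=o(\sqrt N)$, and for large $N$*
$$\delta^x\cdot W'\delta^y\le s'\cdot\delta+(\omega\sqrt\phi+\gamma)|\delta|^2$$
*for all $\delta$ feasible at $z'$ with $|\delta|^2\le\rho N$.*

*Proof.* We have $|\nu'(z')-\nu(z)|=o(\sqrt N)$. By (12), the supports of $x$ and $x'$ share a positive fraction of all indices, and both slacks vanish there. So $\kappa_x'-\kappa_x=o(1)$, which gives the first claim.

By (12) again, there is $\tau_0>0$ such that at most $\epsilon N/2$ indices outside $S$ have $s_i'^x\le\tau_0$. For $\tau>0$ put
$$S'=S\cup\{i:s_i'^x\le\tau_0\}\cup\{i:\delta^x_i>\tau\},$$
and define $T'$ likewise. With $\rho=\epsilon\tau^2/2$, these sets are covered by (G2).

Outside $S'$ we have $x_i'=0$ and $0\le\delta_i^x\le\tau$. This part of $\delta^x$ therefore has squared norm at most $(\tau/\tau_0)\,s'^x\cdot\delta^x$. Since $\delta^x$ has zero sum and $|S'|\ge N/3$, it follows that
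$$|\delta^x-P_{S'}\delta^x|^2\le4(\tau/\tau_0)\,s'^x\cdot\delta^x .$$
Apply (G2) to the projected vectors, and (G1) with Young's inequality to the remainders. This gives
$$\delta^x\cdot W'\delta^y\le(\omega\sqrt\phi+\gamma)|\delta|^2+C_\gamma(\tau/\tau_0)\,s'\cdot\delta .$$
Now choose $\tau\le\tau_0/C_\gamma$. ∎

**Proposition 8.** *Let $-1<\Gamma\le1$ and $u>u_1$. Whp there is a NE whose empirical laws are within $o(1)$ of (12). If in addition $w>h_1$, there is $c>0$ such that whp this NE satisfies*
$$Q_w(\delta)\ge c|\delta|^2\quad\text{for all feasible }\delta. \tag{14}$$

*Proof.* Assume first that $\Gamma<1$.

*Step 1: for large $N$, a game has at most one good NE.* Let $z,z'$ be two, and put $\delta=z'-z$. Evaluating $\delta\cdot(\nu(z')-\nu(z))$ in two ways gives
$$\delta^x\cdot W\delta^y=2u|\delta|^2+s\cdot z'+s'\cdot z. \tag{15}$$
Average the inequalities (G3) with $p=2$ at $z$ and at $z'$. Comparison with (15) gives $(2u-h_2)|\delta|^2\le o(N)$. So Lemma 7, for the unperturbed game and the NE $z$, applies to $\delta$. Together with (15) it yields $(2u-\omega\sqrt\phi-\gamma)|\delta|^2\le0$, and $\delta=0$.

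*Step 2: a good NE exists with probability at least $e^{-o(N)}$.* By Step 1 this probability equals the mean number of good NE. Use (9) with $\varpi$ uniform on $(0,2v]^2$, and keep only typical points. By (13),
$$\Psi\to-2\phi\ln v-\Gamma\phi^2/v^2 .$$
Under (G2) the symmetric part of $M$ is at least $\gamma I$, so $\det M=\det_cM$ with $c=\gamma/2$. By Lemma 3(a), (c) and Lemma 6, with conditional probability tending to one the NE is good and
$$N^{-1}\ln\det M=2\phi\ln v+\Gamma\phi^2/v^2+o(1).$$
The two exponential rates cancel, and the remaining factors are at least $N^{-C}$.

*Step 3: passage to high probability.* The entries have variance $1/N$. By Step 2 and Gaussian isoperimetry, the random game, now written $(A',B')$, is whp within $o(1)$ in Frobenius norm of a game $(A,B)$ that has a good NE $z$.

By Brouwer's theorem, the compact convex set $\{z''\in\Sigma^2:|z''-z|^2\le\rho N\}$ contains a point $z'$ with $(z''-z')\cdot\nu'(z')\le0$ for all $z''$ in the set. Lemma 7 for the unperturbed game gives
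$$\gamma|z'-z|^2\le Q_{2u}(z'-z)=(z-z')\cdot\nu(z')\le(z-z')\cdot\big(\nu(z')-\nu'(z')\big).$$
Hence $|z'-z|=o(\sqrt N)$. The ball constraint is thus inactive, and $z'$ is a NE of the random game. By Lemma 7 its empirical laws approach (12).

*Step 4: proof of (14) at $z'$.* Choose $\gamma$ so small that also $w>h_1+2\gamma$. For $|\delta|^2\le\rho N$ use Lemma 7. For $\rho N\le|\delta|^2\le KN/2$ use (G3) with $p=1$, whose terms change by only $o(N)$ on passing to the primed quantities. For larger $\delta$, Lemma 1 gives $Q_w(\delta)\ge\frac w2|\delta|^2-CN$ with $C$ independent of $K$. This suffices if $K$ was chosen large.

Finally let $\Gamma=1$. Carry out Lemma 6 and Steps 1 and 2 for games with correlation $\Gamma_N=1-\epsilon_N$, keeping the parameters $\Delta,\phi,v,\omega$ of $\Gamma=1$. The only singular term in $\Psi$ is $(U_x-U_y)^2/(4(1-\Gamma_N))$, and this is $O(\epsilon_N)$ by (13). All other estimates change by $o(1)$. Games with correlations $1$ and $\Gamma_N$ can be coupled at distance $o(1)$ in operator norm, which is all that Steps 3 and 4 need once isoperimetry has been applied at $\Gamma_N$. ∎

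## 6. Results

Recall that $u_1$ and $u_2$ are defined by (4) and (5).

**Theorem 9 (two individuals).** *Let $-1<\Gamma\le1$ and $u>0$, and consider the game of type 2. There is $c>0$ such that the following hold whp.*

*(a) If $u>u_2$, the only CCE is the point mass at a NE, and (14) holds there with $w=u$.*

*(b) If $u<u_2$, there is a CCE, uniform on a finite set, with both regrets at most $-cN$.*

**Theorem 10 (two populations).** *Let $-1<\Gamma\le0$ and $u>0$, and consider the game of type 1. There is $c>0$ such that the following hold whp.*

*(a) If $u>u_1$, the only CCE is the point mass at a NE, and (14) holds there with $w=2u$.*

*(b) If $u<u_1$, then around every NE $z$ there is a fair lottery between two states $z\pm\delta$ with both regrets at most $-cN$.*

*For $0<\Gamma\le1$, the conclusion of (a) holds whenever $r>2$.*

A point mass has non-negative regrets, so the CCE in the statements (b) are different from every NE.

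*Proof of the statements (a).* Suppose that (14) holds at $z^*$. By (2), every probability measure $\mu$ on $\Sigma^2$ satisfies
$$c\int|z-z^*|^2\,d\mu\le\text{sum of the two regrets of }\mu. \tag{16}$$
So $z^*$ is the only CCE. In all cases considered $u>u_1$, and by Proposition 8 it remains to check that $w>h_1$.

For type 2 we have $w=u<v$. For type 1 with $\Gamma\le0$ we have $w=2u\le v$, by (4). In both cases (6) gives $\omega\sqrt\phi<w\le v$, so $h_1=\omega\sqrt\phi<w$. For type 1 with $\Gamma>0$ and $r>2$, the choice $\lambda=v$ in (11) gives
$$2u-h_1\ge v/2-\phi/v>0 .\qquad ∎$$

*Proof of the statements (b) for $\Gamma\le0$.* By (6), $w<\omega\sqrt\phi$, and also $w\le2u$. Either alternative of Proposition 4(ii), with small $\epsilon$, therefore gives $\Lambda\ge w+3c'$ for a constant $c'>0$. By Proposition 4(i), applied with a smaller $\epsilon$, the sets $\{i:x_i>\tau\}$ and $\{j:y_j>\tau\}$ still have linear size and $\Lambda\ge w+2c'$.

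Lemma 2 supplies unit vectors $e,f$ on these sets with $e\cdot Af\ge w+c'$ and $f\cdot Be\ge w+c'$. Put $\delta=(\tau\sqrt N/K)(e,f)$. Both $\pm\delta$ are feasible, and by (3) both regrets of the lottery are at most $-c'\tau^2N/K^2$. ∎

*Proof of Theorem 9(b) for $\Gamma>0$.* If $u_1<u<u_2$, the preceding construction applies at the NE of Proposition 8. Indeed, by (12) the fraction of its components above $\tau$ is close to $\phi$ for small $\tau$. Since $u_1<\omega/2$, it remains to treat $0<u\le\omega/2$. Note that $\omega>\sqrt2$.

Let $\psi\ge0$ be a non-constant Lipschitz function with $E\psi(\xi)=1$, and put $b=E\xi\psi(\xi)$. For fixed $n$ let $e_i,f_i$, $i\le n$, be the leading singular vectors of $W$, scaled to norm $\sqrt N$. Apply $\psi$ to their components and normalise, to obtain states $(x^{(i)},y^{(i)})\in\Sigma^2$. Let $\mu$ be uniform on these states.

The $i$th singular value tends to $2\omega$, and $x^{(i)}\cdot e_i/N\to b$. Given $e_i$ and $f_i$, the rest of $W$ is rotation invariant on their complements, so it contributes $o(N)$ to $x^{(i)}\cdot Wy^{(i)}$. By independence, $x^{(i)}\cdot Zy^{(i)}=o(N)$. Each player therefore earns
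$$N\big(\omega b^2-uE\psi^2\big)+o(N).$$

The joint empirical law of $f_1,\dots,f_n$ tends to that of independent standard normals. So the mean $\bar y$ of $\mu$ satisfies $|\bar y-\mathbf 1|^2\le CN/n$ whp. For every real $t$ and every $x'\in\Sigma$ it follows that
$$x'\cdot A\bar y-u|x'|^2\le\frac{|(A\bar y+t\mathbf 1)_+|^2}{4u}-tN=N\Big[\frac{g_2(t)}{4u}-t+O(n^{-1/2})+o(1)\Big].$$
Taking $n$ large, it is enough to find $\psi$ and $t$ with
$$\omega b^2-uE\psi^2>g_2(t)/(4u)-t. \tag{17}$$

If $u\le1/2$, choose $t$ with $g_1(t)=2u$ and put $\psi=(\xi+t)_+/(2u)$. The right side of (17) then equals $b-uE\psi^2$. Also $t<1$, so
$$b=g_0(t)/g_1(t)>g_0(1)/g_1(1)>0.77>1/\omega,$$
and (17) holds.

If $1/2<u\le\omega/2$, take $\psi=\sqrt{2\pi}\,\xi_+$ and $t=2u$. The left side of (17) is $\pi(\omega/2-u)\ge0$. Since $g_2(t)\le1+t^2$, the right side is at most $1/(4u)-u<0$. ∎

**No-regret learning.** Apply (16) to the empirical measure of any sequence of play. In the cases (a), the time average of $|z(t)-z^*|^2$ is at most a constant times the sum of the average regrets, and the constant does not depend on $N$. In the cases (b), cycling through the support of the CCE gives play that never settles, although both sides have negative regret.

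We also obtain the threshold for evolutionary stability. A NE $z^*$ is evolutionarily stable in Taylor's sense if the sum of $(x^*-x)\cdot\nu^x(z)$ and $(y^*-y)\cdot\nu^y(z)$ is positive for all nearby $z\ne z^*$. Cressman's weaker notion asks only that one of the two terms be positive [18].

**Corollary 11.** *Let $-1<\Gamma\le0$. The following hold whp.*

*(a) If $u>u_1$, the unique NE is evolutionarily stable in both senses, and the RE converge to it from every interior state. It is also the only correlated equilibrium of the game of type 2.*

*(b) If $0<u<u_1$, no NE is evolutionarily stable in either sense.*

*Proof.* (a) Taylor's sum is $Q_{2u}(z-z^*)$, which is positive by (14). It is also the time derivative along the RE of $\sum_ix_i^*\ln x_i+\sum_jy_j^*\ln y_j$, which is bounded above. So $\int_0^\infty|z-z^*|^2dt<\infty$, and $z(t)\to z^*$ because $\dot z$ is bounded. In a correlated equilibrium, the deviation $x\mapsto x+t(x'-x)$ is unprofitable for every $x'$. Letting $t\downarrow0$ shows that it is a CCE of type 1.

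(b) The direction $\delta$ constructed for Theorem 10(b) is supported where the slacks vanish. By (1), both terms are negative at $z^*+t\delta$ for all $0<t\le1$. ∎

For uncorrelated payoffs, $r_1=2$ and $r_2=8$, which gives
$$u_c\approx0.354,\qquad u_1\approx0.632,\qquad u_2\approx1.411 .$$
The sufficient conditions quoted in the introduction are $u>0.707$ and $u>1.414$ respectively. As $\Gamma\downarrow-1$ we have $u_j\sim\frac j2\sqrt{1+\Gamma}$. Both sufficient conditions are then too large by a factor $\sqrt2$, while $u_c$ vanishes linearly in $1+\Gamma$.

## 7. Summary and concluding remarks

For $-1<\Gamma\le0$, the stable phase predicted in [3] divides into three parts. For $u_c<u<u_1$ there is no evolutionarily stable state, and CCE of both types are non-unique. For $u_1<u<u_2$ all no-regret play between populations converges to the NE in time average, but two individuals can still cycle without regret. For $u>u_2$ they cannot. The transition at $u_2$ persists for all $-1<\Gamma\le1$.

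We have not determined the threshold for two populations with $\Gamma>0$, where we prove only that $r>2$ is sufficient. There $v<2u$, so near $u_1$ the optimal $\lambda$ in (11) is not admissible. It is possible that large deviations from equilibrium then create new CCE before small ones do. Unequal pressures and non-Gaussian payoffs are also left open, as is the exact threshold for correlated equilibria.
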